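\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Spectral multiplicity and kernel selection]{Spectral multiplicity and the cost of optimal selection from convex sets of positive definite kernels}
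\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ridge regression with a positive definite (p.d.) kernel taken from an $M$-dimensional convex set of kernels with common eigenspaces, when the training data contain Gaussian white noise. An oracle that knows the best kernel has some risk $R$. We determine how much more an estimator has to pay. For each $M\ge2$, the minimax cost has order $\log\log R$ if the eigenspaces may be one-dimensional, order $\log^{*}R$ if they have dimension at least two, and is bounded if they have dimension at least three. The three cases occur for Mercer kernels in a fixed basis, for stationary kernels on the circle, and for vector-valued kernels $K\otimes I$. All three rates lie below the logarithmic cost given by the theory of aggregation. The estimator is obtained from a positive solution of a Schr\"odinger equation whose potential is a minimized Mallows criterion.
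\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A regression algorithm built on a reproducing kernel Hilbert space (RKHS) requires a choice of p.d.\ kernel. Jorgensen, Song and Tian \cite{JST23} treat this choice as a second optimization, over a convex set of kernels, and ask which kernel is best for given training data. They consider Mercer kernels with a fixed orthonormal basis (ONB), stationary kernels, and the operator-valued kernels used for conditional mean embeddings (CME). Their criteria are norms of the resulting feature. When the data are noisy, the best kernel is the one that recovers the signal most accurately, and it depends on the unknown signal. Our subject is the cost of not knowing it. This cost, the \emph{regret}, is the excess of the risk of an estimator over the risk $R$ of the best kernel, both in units of the noise variance.

For totally ordered families of smoothers, such as those given by the multiples of one kernel, the answer is known. Kneip \cite{Kne94} bounded the regret of Mallows' rule by $O(\sqrt{1+R})$. Chernousova, Golubev and Krymova \cite{CGK13} obtained $O(\log(2+R))$ by exponential weighting, and Bellec and Yang \cite{BY19} obtained a constant. Convex sets of dimension two or more are in general not ordered. The available tool is then aggregation \cite{Geo86,LB06,DS12,Bel18}: competing with $N$ linear smoothers costs $O(\log N)$, which cannot be improved in general. On a grid in an $M$-dimensional set, this gives $M$ times the logarithm of the grid resolution. Related oracle inequalities for several tuning parameters are in \cite{AB09,FS19,Bar26}. We know of no earlier sublogarithmic bound for arbitrary convex sets of commuting kernels, even in dimension two.

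We show that the logarithm is never needed for such sets, and that the true cost is decided by spectral multiplicity. The reason is as follows. If many kernels are serious competitors, then the signal is small in many eigenspaces where the best kernel shrinks little. Nonlinear shrinkage in those eigenspaces lowers the risk, and the gain pays for the search. In dimension three or more it pays in full, by the Stein effect. In dimensions one and two, a remainder $\log\log R$ or $\log^*R$ is left, and we prove that no estimator avoids it.

The connection between shrinkage, recurrence and positive solutions of elliptic equations is due to Brown \cite{Bro71} and Stein \cite{Ste81}; see also Levit \cite{Lev86}. We also borrow sample compression \cite{FW95}, sampling of small bases \cite{Cla95}, sums of sensitivities \cite{LS10}, and splitting across coordinates \cite{IW19}.

\section{Overview}\label{sec:OW}

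Fix a measure $\mu$ such that the real Hilbert space $L^2(\mu)$ is separable, and fix $\alpha>0$. For a p.d.\ kernel $K$, let $T_K$ be the inclusion operator from the RKHS $\mathscr H_K$ to $L^2(\mu)$. As in \cite{JST23}, training data $\varphi$ give the ridge feature $T_K^*(\alpha+T_KT_K^*)^{-1}\varphi$. Its image in $L^2(\mu)$ is $S_K\varphi$, where
\[
S_K=T_KT_K^*\,(\alpha+T_KT_K^*)^{-1}.
\]
We observe $\varphi=f+\sigma\xi$. Here $f\in L^2(\mu)$ is unknown, $\sigma>0$ is known, and the coordinates of $\xi$ in an ONB are independent standard Gaussians. For a convex set $\sC$ of kernels, put
\begin{equation}\label{eq:risk}
\begin{gathered}
r_K(f)=\sigma^{-2}\,\E\|S_K\varphi-f\|^2=\|S_K\|_{HS}^2+\sigma^{-2}\|f-S_Kf\|^2,\\
r_{\sC}(f)=\inf_{K\in\sC}r_K(f).
\end{gathered}
\end{equation}

\begin{question}
How small can one estimator $\hat f=\hat f(\varphi)$ make the regret $\sigma^{-2}\E\|\hat f-f\|^2-r_{\sC}(f)$, for all $f$ at once?
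\end{question}

\begin{defn}
Let $M\ge1$ and $q\in\{1,2,3\}$. The convex set $\sC$ has \emph{type $(M,q)$} if its affine dimension is at most $M$ and there is an orthogonal decomposition $L^2(\mu)=\bigoplus_j\sE_j$ such that
\begin{enumerate}
\item for each $K\in\sC$, the operator $T_KT_K^*$ is a scalar $\lambda_j(K)\geq 0$ on $\sE_j$;
\item $\dim\sE_j\ge q$ for all $j$, with at most one exception.
\end{enumerate}
\end{defn}

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a value at most $1$. Set
\[
L_1(x)=\log\log(x+16),\qquad L_2(x)=\log^*(x+16),\qquad L_3(x)=1,
\]
and $e_1=e_2=2$, $e_3=1$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

\begin{thm}\label{thm:main}
Let $q\in\{1,2,3\}$.
\begin{enumerate}
\item For every $\sC$ of type $(M,q)$ there is an estimator $\hat f$ such that, for all $f\in L^2(\mu)$ and all $K\in\sC$,
\[
\sigma^{-2}\,\E\|\hat f-f\|^2\le r_K(f)+CM\,L_q\big(r_K(f)\big)+C(M\log 2M)^{e_q}.
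\]
\item Let $\dim L^2(\mu)=\infty$, $M\ge2$ and $R\ge CM$. There is a simplex $\sC$ of type $(M,q)$ such that, for every estimator $\hat f$, some $f$ satisfies $r_{\sC}(f)\le R$ and
\[
\sigma^{-2}\,\E\|\hat f-f\|^2\ge r_{\sC}(f)+cM\,L_q(R/M).
\]
\end{enumerate}
\end{thm}

Thus, for each $M\ge2$ and all large $R$, the worst-case minimax regret over $\{r_{\sC}\le R\}$ lies between two absolute multiples of $ML_q(R)$. Part (i) assumes nothing about the signal, or about the size, order or decay of the eigenvalues. It also covers the tuning of $\alpha$: replace $\sC$ by the cone it generates.

\begin{rem}
The estimator is nonlinear and need not have the form $S_K\varphi$. We do not claim that it can be computed efficiently, or that the last term in (i) is optimal in $M$.
\end{rem}

Section \ref{sec:S} reduces part (i) to an operator inequality, which is proved in Sections \ref{sec:E} and \ref{sec:O}. Part (ii) is proved in Section \ref{sec:T}. From now on $\sigma=\alpha=1$, as we may assume by scaling.

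\section{Optimization via a Schr\"odinger operator}\label{sec:S}

We first work with finitely many eigenspaces. Write $y=(y_1,\dots,y_n)$, with blocks $y_j\in\R^{q_j}$ and $q\le q_j\le5$. A \emph{profile} is a vector $p\in[0,4]^n$. Products and quotients of vectors are taken coordinatewise. The estimator $((1-p_j)y_j)_j$ has the unbiased risk estimate $\sum_jq_j+V_p(y)$, where
\[
V_p(y)=\sum_j\big(p_j^2|y_j|^2-2q_jp_j\big).
\]
The kernel $K$ has the profile $p_j=1/(1+\lambda_j(K))$. The only property of $\sC$ that we use is that the vectors $1/p$ lie in a space of dimension $m=M+1$.

Accordingly, fix $m\ge2$, a subspace $\cV\subset\R^n$ of dimension at most $m$, and a nonempty set $\cP\subset(0,1]^n$ with $1/p\in\cV$ for all $p\in\cP$. Put
\[
d(p)=\sum_j(1-p_j)^2,\qquad L(p)=L_q(d(p)),\qquad \ell(t)=(m\log t)^{e_q}.
\]

\begin{thm}\label{thm:op}
There is an absolute constant $\kappa\ge1$ such that, as quadratic forms on $C_c^\infty$,
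\begin{equation}\label{eq:op}
-4\Delta+\inf_{p\in\cP}\big\{V_p+\kappa mL(p)\big\}+C\ell(m)\ \ge\ 0.
\end{equation}
\end{thm}

Each operator $-4\Delta+V_p$ is a nonnegative harmonic oscillator. The theorem says that little is lost by taking the pointwise infimum of the potentials.

\begin{proof}[Proof of Theorem \ref{thm:main}(i), given Theorem \ref{thm:op}]
On an exceptional eigenspace use the data themselves, at a cost of at most $2$. Split the other eigenspaces into blocks of dimension between $q$ and $5$. Suppose first that there are finitely many blocks.

Let $U$ be the potential in \eqref{eq:op}, including the constant. It is locally Lipschitz, bounded below, and of at most quadratic growth. By the Allegretto--Piepenbrink theorem \cite[Theorem C.8.1]{Sim82}, nonnegativity of $-4\Delta+U$ implies that $4\Delta\Psi=U\Psi$ has a positive solution. It is $C^2$ by elliptic regularity. Set
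\[
v=-2\nabla\log\Psi,\qquad \hat f(y)=y-v(y).
\]
Then $|v|^2-2\dv v=U$. For $y=f+\xi$ and a smooth cutoff $0\le\chi\le1$ of compact support, Gaussian integration by parts gives
\[
\E\,\chi^2|\xi-v|^2=\E\,\chi^2(|\xi|^2+U)-4\,\E\,\chi\langle\nabla\chi,v\rangle .
\]
Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. The identity shows that $\E\chi^2|v|^2$ stays bounded, so its last term tends to zero. Hence $\E|\hat f-f|^2=\sum_jq_j+\E U$. If $p$ is the profile of $K$, then $\sum_jq_j+\E V_p=r_K(f)$ and $d(p)\le r_K(f)$. This proves the bound.

For infinitely many blocks, let $\hat f_n$ be this estimator on the first $n$ blocks and zero on the others. It satisfies the bound up to the term $\sum_{j>n}|f_j|^2$, which tends to zero. We may assume that $r_K(0)<\infty$ for some $K$, since otherwise all risks in \eqref{eq:risk} are infinite. Then $(\hat f_n)$ is bounded in mean square under $f=0$. By the Banach--Saks theorem, a sequence of Ces\`aro means of a subsequence converges almost surely under $f=0$. By the Cameron--Martin theorem, it converges almost surely under every $f$. Convexity and Fatou's lemma give the bound for the limit.
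\end{proof}

We prove \eqref{eq:op} in probabilistic form. From here to the end of Section \ref{sec:O}, the vector $y$ has a \emph{test law}, that is, a density $\psi^2$ with $\psi\in C_c^\infty$ real. Its \emph{score} is $s=-2\nabla\psi/\psi$, with blocks $s_j$. Thus $\E|s|^2=4\int|\nabla\psi|^2$ and $\E\dv v=\E\langle s,v\rangle$ for smooth fields $v$. For an index set $B$, write $y_B=(y_j)_{j\in B}$ and
\[
\Gamma_B(p)=\sum_{j\in B}\big(2q_jp_j-p_j^2|y_j|^2-|s_j|^2\big).
\]
A \emph{random profile} may depend on $y$ in any way. By separability and monotone convergence we may take $\cP$ finite. Then \eqref{eq:op} follows if
\begin{equation}\label{eq:goal}
\E\big[\Gamma_B(p)-\kappa mL(p)\big]\le C\ell(m)
\end{equation}
for all $B$, all test laws and all random $p\in\cP$.

We call a random variable \emph{auxiliary} if it is independent of $y$ and of the given random profiles. A \emph{random half} of a set keeps each element with probability $1/2$, using fresh auxiliary coins. We will often use the following fact: conditionally on auxiliary variables and on some coordinates of $y$, the remaining coordinates have a test law, with the same score.

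The next lemma is the exponential weights inequality of \cite{LB06} and \cite[Theorem 1(i)]{DS12}, in the form we need.

\begin{lem}\label{lem:ew}
Let $\pi$ be a subprobability measure on a countable set of profiles on $B$. Every random profile $p$ satisfies $\E\Gamma_B(p)\le32\,\E\log(1/\pi(p))$.
\end{lem}

\begin{proof}
Condition on the blocks outside $B$, and form $V_r$ on $B$. Let $w_r(y)$ be the probability weights proportional to $\pi(r)e^{-V_r(y)/32}$. Put $\bar r=\sum_r w_rr$ and $v_j=\bar r_jy_j$. Differentiation gives
\[
|v|^2-2\dv v=\sum_j\Big[\big(\bar r_j^2+\tfrac18\operatorname{Cov}_w(r_j,r_j^2)\big)|y_j|^2-2q_j\bar r_j\Big]\le\sum_rw_rV_r,
\]
because $\operatorname{Cov}_w(r_j,r_j^2)\le8\operatorname{Var}_w(r_j)$ on $[0,4]$. By the Gibbs variational formula, the right side is at most $V_p+32\log(1/\pi(p))$. The left side has expectation $\E|v-s|^2-\E|s|^2\ge-\E|s|^2$.
\end{proof}

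\section{Selection of envelopes}\label{sec:E}

To use Lemma \ref{lem:ew}, we must approximate a random profile on some blocks by a member of a short list computed from the \emph{other} blocks. In this section we do so when the profile has small total mass. This is where the multiplicity enters.

Fix an index set $B$, a number $t\ge Cm$ with $C$ large, and a random $p\in\cP$. Put $\tau=t^3$. Throughout the section we assume
\begin{equation}\label{eq:H}
\E\sum_{j\in B}\big(p_j+p_j^2|y_j|^2+|s_j|^2\big)\le t^2 .
\end{equation}
This assumption is used only to estimate probabilities. The constructions themselves do not depend on $p$ or on the law of $y$.

\begin{lem}\label{lem:hardy}
For $j\in B$, let $W_j\in[0,1]$ be determined by $(y_i)_{i\ne j}$ and auxiliary variables. Suppose that $\sum_jW_j\le N$, where $N\ge16$. Then
\[
\E\sum_{j\in B}\min\Big(W_j,\frac{\tau}{|y_j|^2}\Big)\le\tau^2\Phi_q(N),
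\]
where $\Phi_1(N)=\sqrt N$, $\Phi_2(N)=\log^2N$ and $\Phi_3(N)=1$.
\end{lem}

\begin{proof}
Let $x\in\R^q$ consist of the first $q$ coordinates of $y_j$. Condition on all other coordinates and on the auxiliary variables. This fixes $W_j$. Let $\psi^2$ now denote the conditional density of $x$, and put
\[
I_j=4\int|\nabla\psi|^2,\qquad J_j=\int\min(W_j,\tau|x|^{-2})\,\psi^2 .
\]
We have $\E\sum_jI_j\le t^2$, and it suffices to bound $\E\sum_jJ_j$.

For $q=3$, Hardy's inequality gives $J_j\le\tau I_j$.

For $q=1$, we have $\psi^2\le\frac12\sqrt{I_j}$ everywhere, so $J_j\le2\sqrt{\tau W_jI_j}$. Now apply the Cauchy--Schwarz inequality.

For $q=2$, Leray's inequality \cite{Ler33} states that
\[
\int\frac{\phi^2}{|x|^2\log^2(a/|x|)}\le4\int|\nabla\phi|^2,\qquad \phi\in C_c^\infty(\{|x|<a\}).
\]
Take $a=2\sqrt N$ and $\phi=\chi\psi$, where $\chi=1$ for $|x|\le\sqrt N$ and $|\nabla\chi|\le2/\sqrt N$. This yields
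\[
\int\min(1,|x|^{-2})\,\psi^2\le C\log^2N\,\Big(\int|\nabla\psi|^2+\frac1N\int\psi^2\Big).
\]
After rescaling $x$, we get $J_j\le C(\tau I_j+W_j/N)\log^2N$. Sum over $j$.
\end{proof}

Give $\Omega=B\times(0,1]$ the product of counting measure and length, denoted $|\cdot|$. A point $x=(j,u)$ defines the linear functional $a_x(h)=uh_j$ on $\cV$. Put
\[
Q=\{(j,u):u\le p_j\},\qquad \Sigma=\{(j,u):u|y_j|^2\le\tau\}.
\]

\begin{defn}
The \emph{box} spanned by a set $b\subset\Omega$ of at most $m$ points is
\[
\Pi(b)=\Big\{x\in\Omega:\ a_x\in\sum\nolimits_{z\in b}[-1,1]\,a_z\Big\}.
\]
A \emph{list} is a finite family of boxes, each of measure at most $m\tau$.
\end{defn}

Recall Auerbach's argument: a compact set in a space of dimension at most $m$ contains at most $m$ vectors of which all the others are combinations with coefficients in $[-1,1]$. Indeed, take a basis of its span, drawn from the set, of maximal volume. We call this an \emph{Auerbach basis}. In particular, every finite subset of $\Omega$ lies in a box spanned by some of its own points. Also, evaluating $a_x$ at $1/p\in\cV$ gives
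\begin{equation}\label{eq:box}
b\subset Q\quad\Longrightarrow\quad\Pi(b)\subset\{(j,u):u\le mp_j\},\qquad|\Pi(b)|\le m|Q|.
\end{equation}

\begin{lem}\label{lem:short}
Let $E\subset\Omega$ be determined by auxiliary variables and the blocks outside $B$, with $|E|\le N$ and $N\ge16$. Let $G$ be a random half of $B$. There is a list $\cL$, determined by $E$, $y_G$ and auxiliary variables, with
\[
\log\#\cL\le Cm^2L_q(N)\log t\quad(q\le2),\qquad \log\#\cL\le Cm\log t\quad(q=3),
\]
such that, with probability at least $1-C/t$, it contains a box $\Pi(b)$ with $b\subset Q$ and
\[
|(E\cap Q)\setminus\Pi(b)|\le Cm\,(L_q(N)+\log t).
\]
\end{lem}

\begin{proof}
For $j\in G$ take a sample point $x_j=(j,u_j)$, with fresh uniform $u_j\in(0,1]$. Let $\cX$ be the set of sample points in $E\cap Q\cap\Sigma$. Note that $|Q\setminus\Sigma|\le\tau^{-1}\sum_{j\in B}p_j^2|y_j|^2$. By \eqref{eq:H} and Markov's inequality, outside probability $3/t$ we have
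\begin{equation}\label{eq:good}
|Q|\le\tau,\qquad\#\cX\le\tau,\qquad|Q\setminus\Sigma|\le1.
\end{equation}

\emph{Step 1: reduction to the sample.} Condition on $(y,p,E)$, with $|Q|\le\tau$. Fix a set $J$ of at most $m$ indices. The probability that all of them give points of $\cX$ is at most $\prod_{j\in J}p_j$. These products sum over $J$ to at most $(1+\tau)^m$.

Given $b=\{x_j:j\in J\}$, put $Y_b=(E\cap Q\cap\Sigma)\setminus\Pi(b)$. The number of other sample points in $Y_b$ is a sum of independent indicators with mean $\nu\ge(|Y_b|-m)/2$. It is at most $\nu/2$ with probability at most $e^{-\nu/8}$. Use this when $\nu\ge8\log(t(1+\tau)^m)$. Outside probability $1/t$, every box spanned by $b\subset\cX$ then satisfies
\[
|Y_b|\le4\,\#(\cX\setminus\Pi(b))+Cm\log t.
\]
So it suffices to list a box, spanned by points of $\cX$, that misses at most $D=C_1mL_q(N)$ points of $\cX$.

For $q=3$, Lemma \ref{lem:hardy} shows that at most $\tau^3$ sample points lie in $E\cap\Sigma$, outside probability $1/t$. In that case list all boxes of measure at most $m\tau$ that they span, and otherwise list nothing. By \eqref{eq:box} and \eqref{eq:good}, one listed box contains $\cX$. From now on $q\le2$.

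\emph{Step 2: a trial.} We run $n_*$ independent trials and take the union of their lists. Set
\[
n_*=\lceil t(8\tau)^D\rceil,\qquad\varepsilon=\frac1{tDn_*},\qquad\omega=\frac{2\tau^3}{\varepsilon}.
\]
Then $\log\omega\le CD\log t$.

A trial proceeds in rounds. In each round, every sample point not yet drawn in this trial is drawn independently with probability $1/\tau$. To \emph{rebuild from $P\subset\Omega$} means to replace the list by all boxes of measure at most $m\tau$ spanned by points of $P$ drawn in this round. The trial also keeps a level $z$. If the list ever has more than $\Xi=\omega^{16mz}$ members, the trial \emph{aborts} and returns nothing. Otherwise it returns its list as soon as $z\le1$.

In the first round, rebuild from $E$ and set $z=\log N$. The later rounds are as follows.
\begin{itemize}
\item If $q=2$, rebuild from the intersection of $\Sigma$ with the union of the listed boxes. Replace $z$ by $\max(1,\log z)$.
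\item If $q=1$, let $k(x)$ be the number of listed boxes containing $x$, and put $P=\{k>\Xi^{1-1/(4m)}\}$. Toss a fair coin. On heads, rebuild from $P$ and halve $z$. On tails, \emph{prune}: keep only the boxes containing a point of $\Sigma\setminus P$ drawn in this round, and multiply $z$ by $1-1/(16m)$.
\end{itemize}
There are at most $CL_q(N)$ rebuilds and at most $CmL_q(N)$ prunes. Choose $C_1$ so that $m$ times the first number, plus the second, is at most $D$. The union of the returned lists has at most $n_*\omega^{16m}$ members, as required.

\emph{Step 3: trials rarely abort.} Condition on the coins, which fixes the levels. Let $F\subset\Omega$ be determined by $E$ and the earlier rounds, with $|F|\le N'$ and $N'\geq16$. The expected number of points of $F$ drawn in the present round is at most $N'$. Moreover,
\begin{equation}\label{eq:thin}
\E\,\#\{\text{points of $F\cap\Sigma$ drawn in the present round}\}\le\tau^2\Phi_q(N').
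\end{equation}
Indeed, $F$ involves neither $u_j$ nor $y_j$ for an index $j$ drawn now. Integrate over these $u_j$, and apply Lemma \ref{lem:hardy} with $W_j$ the length of the fibre of $F$ over $j$ if $j$ is drawn now, and $W_j=0$ otherwise.

By Markov's inequality, each of the following bounds fails with probability at most $\varepsilon$. After the first round, the size of the list is at most $(1+N/\varepsilon)^m\le\omega^{16m\log N}$. In later rounds $z>1$, so $\omega\le\Xi^{1/(16m)}$.

For $q=2$, the union of the listed boxes has measure at most $\Xi^2$, and $\log\Xi^2\le\omega z$. By \eqref{eq:thin}, the new size is at most $(\omega^3z^2)^m\le\omega^{16m\max(1,\log z)}$.

For $q=1$, we have $|\{k>w\}|\le m\tau\Xi/w$. On heads, the new size is therefore at most $(\omega\Xi^{1/(4m)})^m\le\Xi^{1/2}$. On tails, it is at most the sum of $k(x)$ over the drawn points $x\in\Sigma\setminus P$. By \eqref{eq:thin} for the sets $\{k>w\}$, this sum has expectation at most
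\[
\int_0^{\Xi^{1-1/(4m)}}\tau^2\sqrt{m\tau\Xi/w}\;dw\le2\tau^3\,\Xi^{1-1/(8m)}.
\]
So the new size is at most $\omega\Xi^{1-1/(8m)}\le\Xi^{1-1/(16m)}$.

Thus each round aborts with probability at most $\varepsilon$. The probability that any trial aborts is at most $n_*D\varepsilon=1/t$.

\emph{Step 4: some trial succeeds.} Condition on $(y,p,E)$ and the sample, and assume \eqref{eq:good}. Before each round, let $\cX'$ be the undrawn part of $\cX$. We prescribe an outcome of the round that maintains this property: the undrawn part of $\cX$ lies in a listed box spanned by points of $\cX$.

Suppose first that a rebuild is available from a set containing $\cX'$. This is always so in the first round, and in all rounds when $q=2$. We prescribe that rebuild, and require the drawn part of $\cX'$ to be exactly a fixed Auerbach basis of $\cX'$. Its box is listed, by \eqref{eq:box}.

In the remaining case, $q=1$ and some $x\in\cX'$ lies outside $P$. We prescribe tails, and require the drawn part of $\cX'$ to be $\{x\}$. The current box contains $x\in\Sigma\setminus P$, so it survives.

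A prescription with $i$ drawn points has conditional probability at least $\frac12\tau^{-i}(1-1/\tau)^\tau\ge\frac18\tau^{-i}$. Hence a trial follows the prescriptions in all of its rounds with probability at least $(8\tau)^{-D}$. Outside probability $e^{-t}$, some trial does so. It draws at most $D$ points of $\cX$. Unless it aborts, it returns the box required in Step 1.
\end{proof}

The list in Lemma \ref{lem:short} is still too long, but a second application removes the dependence of its length on $N$.

\begin{cor}\label{cor:env}
Suppose that $L_q(\#B)\le t$. Let $G$ be a random half of $B$, let $G'$ be a random half of $B\setminus G$, and put $B'=B\setminus(G\cup G')$. There is a set of at most $e^{C\ell(t)}$ profiles on $B'$, determined by $y_{G\cup G'}$ and auxiliary variables, which with probability at least $1-C/t$ contains a profile $\tilde p\le p$ with
\[
\sum_{j\in B'}(p_j-\tilde p_j)\le Cm\,(L_q(\#B)+\log t).
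\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:short} with $E=\Omega$. The union of the listed boxes has measure at most $N=\exp(Ct^4)$, and $L_q(N)\le C\log t$. Conditionally on $G$, apply the lemma again on $B\setminus G$, with $E$ the restriction of this union. The second list has at most $e^{C\ell(t)}$ members.

The fibres of a box are intervals $(0,W_j]$. Outside probability $C/t$, some box of the second list satisfies, on $B'$,
\[
W\le mp,\qquad\sum_jW_j\le m\tau,\qquad\sum_j(p_j-W_j)_+\le Cm\,(L_q(\#B)+\log t).
\]
Let $\eta=1/(m\tau)$. For each listed box, choose an $\eta$-net in the sup norm for $\{z\in W\cV:\|z\|_\infty\le m\}$, with at most $(3m/\eta)^m$ points. For each net point $z$ form
\[
\tilde p_j=W_j/\max(1,z_j+\eta).
\]
For the box above and a net point within $\eta$ of $W/p$, we have $0\le\min(W_j,p_j)-\tilde p_j\le2\eta W_j$. These errors sum to at most $2$.
\end{proof}

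\section{Optimal kernel selections}\label{sec:O}

We now prove Theorem \ref{thm:op}. A profile that is nearly extremal for the inequality can be located from a random half of the blocks. The location fixes it up to a constant factor, except on a set of small mass, where Section \ref{sec:E} applies. This bounds the best constant in the inequality by a power of its own logarithm.

For $p\in(0,1]^n$ and $h\in\R^n$, put $\delta_B(h)=\sum_{j\in B}p_j\min(1,h_j^2)$. We omit the subscript when $B$ is the whole index set.

\begin{lem}\label{lem:sens}
Fix $p$, and let $\mathcal W\subset\R^n$ be a subspace of dimension at most $m$.
\begin{enumerate}
\item For $t>0$, the numbers $F_j=\sup\{p_j\min(1,h_j^2):h\in\mathcal W,\ \delta(h)\le t\}$ satisfy $\sum_jF_j\le m^2t$.
\item For a random half $G$, the variable $Z=\sup_{h\in\mathcal W}(\delta(h)-8\delta_G(h))$ satisfies $\E Z\le Cm^3$.
\end{enumerate}
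\end{lem}

\begin{proof}
(i) It suffices to treat a finite set of vectors $h$. If $(b_i)$ is an Auerbach basis of that set, then $\min(1,h_j^2)\le m\sum_i\min(1,b_{ij}^2)$. Multiply by $p_j$ and sum.

(ii) The subgraphs of the functions $j\mapsto p_j\min(1,h_j^2)$ are described by two linear inequalities in $h$, so they form a Vapnik--Chervonenkis class of index at most $Cm$. For independent signs $\epsilon_j$, the maximal inequality for such classes \cite[Theorem 2.6.7 and Corollary 2.2.5]{vdVW96} states that
\[
\mathbb P\Big(\sup_{\delta(h)\le t}\Big|\sum_j\epsilon_jp_j\min(1,h_j^2)\Big|>w\Big)\le2\exp\Big(-\frac{cw^2}{m\sum_jF_j^2}\Big).
\]
Here $\sum_jF_j^2\le m^2t$. Hence the probability that some $h$ has $\delta(h)=t$ and $\delta_G(h)<t/4$ is at most $2e^{-ct/m^3}$.

If $Z>x>0$, some $h$ has $\delta(h)>x$ and $\delta_G(h)<\delta(h)/8$. Choose $t=2^kx$ with $t\le\delta(h)<2t$, and scale $h$ down until $\delta(h)=t$. This shows that $\mathbb P(Z>x)\le2\sum_{k\ge0}e^{-c2^kx/m^3}$. Integrate in $x$.
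\end{proof}

For profiles $p,r$, set $p\diamond r=\sqrt{(p^2+r^2)/2}$ and
\[
g_B(p,r)=\sum_{j\in B}q_j\big(2(p\diamond r)_j-p_j-r_j\big),\qquad H_B(p,r)=\sum_{j\in B}(\sqrt{p_j}-\sqrt{r_j})^2.
\]
For $p,r\in\cP$ we have
\begin{gather}
\Gamma_B(p\diamond r)=\tfrac12\Gamma_B(p)+\tfrac12\Gamma_B(r)+g_B(p,r),\label{eq:mid}\\
\delta_B(p/r-1)\le16H_B(p,r),\qquad H_B(p,r)\le4g_B(p,r).\label{eq:hell}
\end{gather}
The first inequality is $\min(1,(x^{-2}-1)^2)\le16(1-x)^2$ with $x=\sqrt{r_j/p_j}$. The second follows from $4(p\diamond r)^2-(p+r)^2=(p-r)^2$.

\begin{proof}[Proof of Theorem \ref{thm:op}]
The constant $\kappa\ge1$ will be fixed at the end, and no other constant depends on it. Let $\rho$ be the supremum of
\begin{equation}\label{eq:rho}
\tfrac12\,\E\big[\Gamma_B(p)+\Gamma_B(p')+g_B(p,p')-\kappa mL(p)-\kappa mL(p')\big]
\end{equation}
over all $B$, all test laws of $y_B$, and all pairs of random profiles in $\cP$. It is finite, since $n$ is finite. Taking $p'=p$ shows that \eqref{eq:goal} follows from $\rho\le C\ell(m)$.

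Assume that $\rho>0$. Choose $B=I$, a test law and a pair $(p,p')$ for which \eqref{eq:rho} is at least $\rho/2$. All index sets below lie in $I$, and we omit the subscript $I$. Put
\[
Y=\E\big[g(p,p')+\kappa mL(p)+\kappa mL(p')\big],\qquad\Lambda=\rho+Y.
\]
Partition $I$ into $G_1,\dots,G_4$, where each of $G_1,G_2,G_3$ is a random half of what remains at that stage.

\emph{Step 1: location.} Conditioning and the definition of $\rho$ give
\begin{equation}\label{eq:part}
\E\Gamma_B(p)\le\rho+\kappa m\,\E L(p)\le\Lambda
\end{equation}
whenever $B$ is auxiliary, or is disjoint from $G_1$ and determined by $(G_1,y_{G_1})$. The same holds for $p'$. By our choice of $(p,p')$, it follows that $\E\Gamma(p)\ge-\E g(p,p')\ge-\Lambda$. Hence also $\E\Gamma_{G_1}(p)=\frac12\E\Gamma(p)\ge-\Lambda$.

Let $\hat p$ maximize $\Gamma_{G_1}(r)-\kappa mL(r)$ over $r\in\cP$. The score term does not involve $r$, so $\hat p$ is determined by $(G_1,y_{G_1})$. Applying the definition of $\rho$ to the pair $(p,\hat p)$ on $G_1$, we get
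\[
\rho\ge\E\big[\Gamma_{G_1}(p)-\kappa mL(p)\big]+\tfrac12\,\E g_{G_1}(p,\hat p).
\]
Therefore $\E H_{G_1}(p,\hat p)\le16\Lambda$.

Conditionally on $p$, apply Lemma \ref{lem:sens}(ii) to $\mathcal W=p\cV$ and $G_1$. The variable $\Theta=H_{G_1}(p,\hat p)+Z$ then satisfies $\E\Theta\le C(\Lambda+m^3)$. Put $\cP_t=\{r\in\cP:H_{G_1}(r,\hat p)\le t\}$. Since $p/r-1\in p\cV$, \eqref{eq:hell} gives
\begin{equation}\label{eq:loc}
\delta(p/r-1)\le256\,(t+\Theta),\qquad r\in\cP_t.
\end{equation}
From now on, $t$ ranges over the integers $2^kt_0$, $k\ge0$, where $t_0=\lceil C(\Lambda+m)^6\rceil$ with $C$ large. Define
\[
A_t=\{j:\ |\hat p_j/r_j-1|>\tfrac12\text{ for some }r\in\cP_t\},\qquad B_t=A_t\setminus G_1.
\]
These sets are determined by $(G_1,y_{G_1})$.

\emph{Step 2: the blocks in $A_t$.} If $j\in A_t$, then $|p_j/r_j-1|>1/5$ for some $r\in\cP_t$, possibly $r=\hat p$. By \eqref{eq:loc} and Lemma \ref{lem:sens}(i),
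\[
\sum_{j\in A_t}p_j\le Cm^2(t+\Theta).
\]
Apply \eqref{eq:part} to $G_1$ and to $I\setminus(G_1\cup A_t)$. Since $\E\Gamma(p)\ge-\Lambda$, we obtain $\E\Gamma_{B_t}(p)\ge-3\Lambda$. Consequently
\[
\E\sum_{j\in B_t}\big(p_j+p_j^2|y_j|^2+|s_j|^2\big)\le11\,\E\sum_{j\in A_t}p_j+3\Lambda\le t^{3/2}.
\]
Condition on $(G_1,y_{G_1})$, and then on all blocks outside $B_t$. Outside probability $t^{-1/2}$, the conditional law satisfies \eqref{eq:H} on $B_t$.

At most $4d(p)$ indices have $p_j<1/2$. Thus $\#B_t\le4d(p)+2\sum_{j\in B_t}p_j$. Since $\E L(p)\le\Lambda$, outside probability $Ct^{-1/2}$ we have
\[
L_q(\#B_t)\le C(L(p)+\log t)\le t.
\]
Use the construction of Corollary \ref{cor:env} on $B_t$, with the halves cut out by $G_2$ and $G_3$; if $L_q(\#B_t)>t$, return the empty set. This gives at most $e^{C\ell(t)}$ profiles on $G_4\cap A_t$, without using $y_{G_4}$. Outside probability $Ct^{-1/2}$, one of them satisfies
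\begin{equation}\label{eq:A}
\tilde p\le p,\qquad\sum_{j\in G_4\cap A_t}(p_j-\tilde p_j)\le Cm\,(L(p)+\log t).
\end{equation}

\emph{Step 3: the other blocks.} In this step all vectors are restricted to $G_4\setminus A_t$. Outside probability $t^{-1/2}$ we have $\Theta\le t$, and so $p\in\cP_t$. By the definition of $A_t$ and by \eqref{eq:loc} with $r=\hat p$, the vector $h=\hat p/p-1$ then belongs to the compact set
\[
\Big\{h\in\hat p\cV:\ \|h\|_\infty\le\tfrac12,\ \sum_j\hat p_jh_j^2\le t^2\Big\}.
\]
Fix an Auerbach basis $(b_i)$ of this set. Round the coefficients of $h$ to neighbouring points of $t^{-2}\mathbb Z$, independently and without bias. Call the result $\tilde h$, and write $\E'$ for expectation over the rounding. Then $\|\tilde h\|_\infty\le3/4$. The variance of $\tilde h_j$ is at most $\nu_j=t^{-4}\sum_ib_{ij}^2$, and $\sum_j\hat p_j\nu_j\le1$. By Taylor's formula,
\[
\E'(1+\tilde h_j)^{-2}\le(1+h_j)^{-2}(1+C_2\nu_j).
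\]
Set $\tilde p_j=\hat p_j(1+\tilde h_j)^{-1}(1+C_2\nu_j)^{-1}\in[0,4]$. The last display, Jensen's inequality and $p\le2\hat p$ give
\begin{equation}\label{eq:B}
\E'\tilde p_j^2\le p_j^2,\qquad\sum_{j\in G_4\setminus A_t}(p_j-\E'\tilde p_j)\le C.
\end{equation}
The possible profiles $\tilde p$ lie in a set of size at most $(2t^2+1)^m$, determined by $\hat p$, $A_t$ and $G_4$.

\emph{Step 4: conclusion.} For each $t=2^kt_0$, the product of the sets from Steps 2 and 3 consists of at most $e^{C\ell(t)}$ profiles on $G_4$. Spread the mass $2^{-k-1}$ uniformly over it, if it is nonempty, and sum over $k$. The resulting subprobability measure $\pi$ is determined by auxiliary variables and $y_{I\setminus G_4}$.

Use the first value $t^*$ of $t$ at which both steps succeed. Since $\mathbb P(t^*>t)\le Ct^{-1/2}$, we have $\E\ell(t^*)\le C\ell(t_0)$. By \eqref{eq:A} and \eqref{eq:B}, we obtain a random profile $\tilde p$ on $G_4$ with $\E'\tilde p^2\le p^2$ and
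\[
\E\Big[\sum_{j\in G_4}(p_j-\E'\tilde p_j)+\log\frac1{\pi(\tilde p)}\Big]\le Cm\,\E L(p)+C\ell(t_0).
\]
The same argument, with the same partition, gives $\tilde p'$ for $p'$.

We have $\E'(\tilde p\diamond\tilde p')^2\le(p\diamond p')^2$. Since $\diamond$ is given by a norm on $\R^2$, we also have
\[
\E'(\tilde p\diamond\tilde p')\ge p\diamond p'-(p-\E'\tilde p)-(p'-\E'\tilde p').
\]
Condition on the auxiliary variables that determine $\pi$, and on $y_{I\setminus G_4}$. Apply Lemma \ref{lem:ew} to $\tilde p\diamond\tilde p'$ and the image of $\pi\otimes\pi$ under $\diamond$. Each index lies in $G_4$ with probability $1/8$, independently of $(y,p,p')$. Hence
\[
\E\Gamma(p\diamond p')=8\,\E\Gamma_{G_4}(p\diamond p')\le C_3m\,\E\big[L(p)+L(p')\big]+C_3\ell(t_0).
\]
Now fix $\kappa=\max(1,4C_3)$. The first term on the right is then at most $Y/4$. By \eqref{eq:mid}, the quantity \eqref{eq:rho} equals $\E\Gamma(p\diamond p')-Y/2$. Therefore $\rho/2+Y/4\le C_3\ell(t_0)$, and so
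\[
\Lambda\le C\big(m\log(\Lambda+m)\big)^{e_q}.
\]
This forces $\rho\le\Lambda\le C\ell(m)$.
\end{proof}

\section{A convex set of p.d. kernels built from a tree}\label{sec:T}

We turn to the lower bound. Combinations of two kernels can suppress the eigenspaces along any one branch of a tree. We put a prior on the signal under which it is small along some branch, while no estimator can profit from this. Such priors exist because points have zero capacity in dimensions one and two.

\begin{lem}\label{lem:prior}
Let $q\in\{1,2\}$ and $0<\varepsilon<1$. There is a compactly supported density on $\R^q$ whose mass $\gamma$ on $\{|x|\le1/2\}$ and whose Fisher information $I$ satisfy $I\le\varepsilon\gamma$, with $1/\gamma\le C/\varepsilon$ for $q=1$ and $1/\gamma\le e^{C/\varepsilon}$ for $q=2$.
\end{lem}

\begin{proof}
Take a density proportional to $\phi^2$, where $\phi=1$ for $|x|\le1$ and $\phi=0$ for $|x|\ge a$. In between, let $\phi$ be linear in $|x|$ if $q=1$, and linear in $\log|x|$ if $q=2$. In the first case, $I=8\gamma/(a-1)$ and $1/\gamma\le2a$. In the second, $I=32\gamma/\log a$ and $1/\gamma\le4a^2$. Choose $a$ accordingly.
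\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
First let $q\le2$. We define a rooted tree of depth $k$ with $n_i$ vertices at level $i$, starting from $n_0=1$. At level $i$, take the density from Lemma \ref{lem:prior} with $\varepsilon_i=(12\,i\,2^in_{i-1})^{-1}$, and let $\gamma_i$ be its mass on $\{|x|\le1/2\}$. Give each vertex of level $i-1$ exactly $\lceil2i/\gamma_i\rceil$ children.

Since $n_i\ge2^i$, we have $n_i\le Cn_{i-1}^5$ for $q=1$, and $n_i\le\exp(Cn_{i-1}^3)$ for $q=2$. Thus $D_k=q(n_1+\dots+n_k)$ satisfies
\begin{equation}\label{eq:depth}
L_q(D_k)\le Ck.
\end{equation}
Assign mutually orthogonal $q$-dimensional spaces $\sE_v$ to the vertices other than the root. Let the components $f_v\in\sE_v$ be independent, each with the density of its level. The signal and all kernels vanish on the orthogonal complement.

The total Fisher information of the prior is at most $\sum_in_i\varepsilon_i\gamma_i\le1/4$. By the van Trees inequality \cite{GL95}, a prior on $\R^q$ with information $I$ has Bayes risk at least $q^2/(q+I)\ge q-I$. Hence every estimator has average risk at least $D_k-1/4$.

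Number the leaves $1,\dots,n_k$ so that those below a vertex $v$ form an interval $[a_v,b_v]$. For large $\beta$, define $K_1$ and $K_2$ by their eigenvalues
\[
\lambda_v(K_1)=\beta^{2a_v-1},\qquad\lambda_v(K_2)=\beta^{2(n_k+1-b_v)-1}.
\]
For a leaf $l$, the kernel $\beta^{-2l}K_1+\beta^{-2(n_k+1-l)}K_2$ has eigenvalues
\begin{equation}\label{eq:path}
\beta^{2(a_v-l)-1}+\beta^{2(l-b_v)-1}.
\end{equation}
As $\beta\to\infty$, these tend to $0$ on the branch leading to $l$, and to $\infty$ off it. The risk of this kernel therefore tends to $D_k-\sum_{v}(q-|f_v|^2)$, the sum being over that branch. The risk of $K_1+K_2$ tends to $D_k$. Both limits are uniform on the support of the prior.

A vertex at level $i-1$ has a child with $|f_v|\le1/2$ outside probability $e^{-2i}$. Descending from the root, we find a whole branch of such vertices with probability at least $1-\sum_{i\geq1}e^{-2i}>5/6$. So the best of the kernels above has average risk at most $D_k-\frac56\cdot\frac34k+o(1)$. For large $\beta$, every estimator has average regret at least $k/4$.

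Now take $\lfloor M/2\rfloor$ orthogonal copies with independent priors. Let $\sC$ be the convex hull of $0$ and of $M$ times each of the kernels $K_1,K_2$ of all copies. It contains every combination of these kernels with coefficients in $[0,1]$. For large $\beta$, we have $r_{\sC}\le MD_k$ on the support of the prior, and the average regret is at least $\lfloor M/2\rfloor k/4$. Choose the largest $k$ with $MD_k\le R$. Then $k\ge1$, and $L_q(R/M)\le Ck$ by \eqref{eq:depth}.

For $q=3$, use one space $\R^3$ and the prior $(1-\varepsilon)\delta_0+\varepsilon\delta_w$ with $|w|^2=6$. The posterior mean tends to $0$ pointwise as $\varepsilon\to0$. Hence the Bayes risk is at least $5\varepsilon$ for a small absolute $\varepsilon$. The zero kernel has risk $0$ at $f=0$, and the kernel with eigenvalue $2$ has risk $2$ at $f=w$. So the average regret is at least $3\varepsilon$. Take $M$ orthogonal copies as before.
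\end{proof}

\begin{rem}
The kernels may be normalized to have trace one, as in \cite{JST23}, if $\alpha$ is chosen accordingly. Add multiples of the projection onto one further line so that all traces equal a number $T$, divide by $T$, and take $\alpha=1/T$. This changes the oracle risk by at most $1$.
\end{rem}

\begin{rem}
Theorem \ref{thm:main}(i) does not follow from commutativity and the number of parameters alone. It fails for convex sets of \emph{penalties}. Take a tree of depth one with $n$ leaves and blocks of any dimension $q$. By \eqref{eq:path}, the smoothers $(I+\theta_1K_1+\theta_2K_2)^{-1}$ on $\bigoplus_v\sE_v$ approximate the projection onto each single $\sE_v$. For a signal of squared norm $c\log n$ in one unknown block, the oracle risk is at most $q+1$. By Fano's inequality, every estimator has risk of order at least $\log n$ for one of these signals.
\end{rem}

\section{Applications to Mercer kernels, stationary kernels and CME}

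The three cases of Theorem \ref{thm:main} correspond to the three kinds of kernels in \cite{JST23}. In each example, $\sC$ is a convex set of dimension at most $M$, where $M\ge2$.

\begin{example}[Mercer kernels]
Fix an infinite ONB $\{\phi_i\}$, and consider the kernels $K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$. Every $\sC$ has type $(M,1)$, and the simplex of Section \ref{sec:T} can be built in this basis. The cost has order $M\log\log R$ for large $R$.
\end{example}

\begin{example}[Stationary kernels]
Let $\mu$ be Haar measure on the circle, and let $K(x,x')=g(x-x')$ be real and continuous. Apart from the constants, the common eigenspaces are spanned by $\cos jx$ and $\sin jx$, so $\sC$ has type $(M,2)$. Every finitely supported nonnegative spectrum on these spaces comes from a stationary kernel, so Section \ref{sec:T} applies. The cost has order $M\log^*R$ for large $R$.

On a sphere of dimension at least two, rotation invariant kernels are scalar on the spaces of spherical harmonics. Apart from the constants, these have dimension at least three, and the cost is bounded.
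\end{example}

\begin{example}[Vector-valued kernels]
A CME is commonly fitted with a kernel $K\otimes I$ acting on $L^2(\mu)\otimes\mathscr H_L$, where $\mathscr H_L$ is the output RKHS. Consider the white noise version of this regression, with $3\le\dim\mathscr H_L<\infty$, and let $K$ range over Mercer kernels in a fixed basis. The eigenspaces are $\phi_i\otimes\mathscr H_L$, so the type is $(M,3)$. The cost is at most $CM\log2M$, whatever the signal and the output dimension. The non-Gaussian noise of a sampled CME is not covered here.
\end{example}

Table \ref{tab:1} collects these results.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Kernels & Multiplicity & Order of the regret\\
\hline
Mercer, fixed ONB & $1$ & $\log\log R$\\
\hline
Stationary, on the circle & $2$ & $\log^*R$\\
\hline
Rotation invariant on $S^d$, $d\ge2$ & $\ge3$ & bounded\\
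\hline
$K\otimes I$, three or more outputs & $\ge3$ & bounded\\
\hline
\end{tabular}
\medskip
\caption{\label{tab:1}Worst-case minimax regret for convex sets of fixed dimension $M\ge2$, as the oracle risk $R$ tends to infinity.}
\end{table}

\end{document}
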